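\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{\textbf{On measuring and detecting deformations of noisy images}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the size of a deformation between two images can be read
from noisy pixels. The images are probability densities on the unit square with
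values in $[1/2,2]$, and the size of a deformation is the $\infty$-Wasserstein
distance $\W_\infty$. We observe $n\times n$ pixel averages with independent
Gaussian noise of known standard deviation $1\le\sigma\le\sqrt n$.
In one variable, the Volterra $\infty$-distance is equivalent to $\W_\infty$ on such
densities and can be estimated at the parametric rate. We prove that no distance
between images has both properties: every distance within a constant factor of
$\W_\infty$ has minimax estimation error at least of order
$(\sigma/n)(\log n)^{3/4}$. This order is attained for $\W_\infty$ itself. Likewise,
the Leighton--Shor rate is minimax for estimating $\W_\infty$ from independent samples.
Testing exact equality is strictly easier. Its optimal separation in the
$p$-Wasserstein distance is of order $(\sigma/n)\sqrt{\min\{p,\log n\}}$,
uniformly in $1\le p\le\infty$.
\end{abstract}

\section{Introduction}

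A distance used to compare scientific images should be insensitive both to
small displacements of mass and to noise. These two requirements have motivated
the use of transportation distances in cryo-electron microscopy
\cite{rao,lager}. They are easy to meet if nothing else is asked, since
heavy blurring suppresses both effects. A useful distance should also be large
when no small displacement carries one image to the other.

For functions of one variable all three requirements can be met.
Leeb \cite{leeb} studied the Volterra $p$-distance, which is the $L^p$ distance
between indefinite integrals, and established two kinds of robustness.
If $g$ is obtained from $f$ by a deformation moving no point farther than
$\epsilon$, then $\|f-g\|_{V^p}\le 2\epsilon\|f\|_{L^p}$. If $n$ samples are
corrupted by Gaussian noise of size $\sigma$, then the computed distance changes by
$O(\sigma/\sqrt n)$. For $p=\infty$ the first bound has a converse. On densities
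bounded above and below, the Volterra $\infty$-distance is equivalent to the
$\infty$-Wasserstein distance $\W_\infty$, which is the size of the smallest
deformation relating them. Thus the size of a deformation can be measured,
up to a constant factor, at the parametric rate.

Leeb asks whether multivariate functions admit metrics with properties like
those of the Volterra distances. Sliced and scale-space metrics supply
robustness \cite{leeb,leeb2,leeb3}. Here we ask whether any distance between images
can be as robust to noise while still measuring the size of a deformation.

We consider densities on the unit square with values in $[1/2,2]$, observed on an
$n\times n$ grid with Gaussian noise of known size $1\le \sigma\le\sqrt n$.
The parametric rate is $\delta=\sigma/n$. We find two different thresholds.
The first is
\begin{align}
\label{eq:first}
\delta\,(\log n)^{3/4}.
\end{align}
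Fix any $\kappa>1$, however large. When $\epsilon$ is below a small multiple
of \eqref{eq:first}, no procedure can tell $\W_\infty(f,g)\le\epsilon$ from
$\W_\infty(f,g)\ge\kappa\epsilon$. Consequently, every distance equivalent to
$\W_\infty$ has estimation error at least of order \eqref{eq:first}, whatever
denoising or debiasing is used. For $\W_\infty$ itself this is the exact minimax rate.
The second threshold is
\begin{align}
\label{eq:second}
\delta\,(\log n)^{1/2}.
\end{align}
It is the optimal separation in $\W_\infty$ for testing whether $f=g$ exactly.
Tolerating deformations of a fixed fraction of the size to be detected therefore
costs a factor of order $(\log n)^{1/4}$.

The exponent $3/4$ is familiar from random matching. The $\W_\infty$ distance
between the uniform density and the empirical measure of $N$ uniform points has
order $N^{-1/2}(\log N)^{3/4}$ \cite{shor,leighton}; see \cite{garcia} for other
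densities, \cite{ding} for Gaussian noise, and \cite{cheng} for recent work.
These results measure the size of the noise. They give our upper bounds at the
scale \eqref{eq:first}, but they do not limit what other procedures can do, as
\eqref{eq:second} shows. The minimax theory of Wasserstein distances has concentrated
on finite $p$, both for estimation \cite{nilesweed,kato} and for testing \cite{deng}.
The difficulty of turning planar matching constructions into minimax lower
bounds is pointed out, for density estimation, in \cite[Remark 3.4]{divol}.
We know of no earlier minimax lower bound of order \eqref{eq:first} for estimating
$\W_\infty$, nor of a test known to have power at smaller $\W_\infty$ separations.

Our proofs build on several existing ideas. The lower bound uses thin nested
triangles whose squared slopes have a bounded sum, as in \cite{akt,shor,ding},
and two priors with matching moments, as in \cite{lepski,cai}. Amplifying
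indistinguishability by composition is a standard device in secret sharing
\cite{bogdanov}. The main work is to hide a curve on a fixed proportion of all scales
while keeping the decoys that conceal it small along \emph{every} curve.
For the latter we use a square function of Jones's type \cite{jones} and a
cutting argument similar to that of \cite{hernandez}. Our test adapts the iterated
quadratic forms with which Chatterjee and Zeitouni \cite{chatterjee} treated
the path detection problem of \cite{arias}. In that problem the signal is a
positive constant on a lattice path. Ours is arbitrary, and we apply the iteration
to wavelet energies.

The paper is arranged in the following way:
\begin{enumerate}
\item Section \ref{sec:prelim} fixes the model and notation.
\item Section \ref{sec:volterra} defines planar Volterra norms and collects known facts about them.
\item Section \ref{sec:measure} states the results at the scale \eqref{eq:first}:
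Theorem \ref{thm:tolerant} on tests, Theorem \ref{thm:estimate} on estimators, and
Theorem \ref{thm:samples} on independent samples.
\item Section \ref{sec:detect} states Theorem \ref{thm:detect}, which gives the
detection threshold for all $\W_p$.
\item Sections \ref{sec:proofs1} and \ref{sec:proofs2} prove these results, and
Section \ref{sec:conclusion} lists some open questions.
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

The letters $c$ and $C$ denote positive constants that may change from line to line.
They are universal unless a dependence is stated.

\subsection{Images and noise}
\label{sec:model}

Let $\Omega=[0,1]^2$, and let $\F$ be the set of probability densities $f$ on
$\Omega$ with $1/2\le f\le 2$. Let $\Q_j$ be the set of closed dyadic subsquares of
$\Omega$ with side $2^{-j}$; we call $j$ their level. Throughout,
\begin{align}
n=2^J,\qquad 1\le\sigma\le\sqrt n,\qquad \delta=\sigma/n,
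\end{align}
and $\sigma$ is known. In particular $\frac12\log n\le\log(1/\delta)\le\log n$.
The noisy image of $f$ is the array
\begin{align}
Y_f[Q]=n^2\int_Q f+\sigma Z_Q,\qquad Q\in\Q_J,
\end{align}
where the $Z_Q$ are independent standard Gaussians. We observe independent
arrays $Y_f$ and $Y_g$, for unknown $f,g\in\F$, and identify arrays with
functions that are constant on pixels. If $\dot W$ is white noise, then $Y_f$ has
the law of the pixel averages of $f+\delta\dot W$.

\subsection{Deformations and Wasserstein distances}

For $1\le p\le\infty$, $\W_p(f,g)$ is the least $L^p$ norm of $|X-X'|$ over pairs
of random points with densities $f$ and $g$. In \cite{leeb}, an
$\epsilon$-deformation of $f$ is its push-forward by a diffeomorphism that moves
no point farther than $\epsilon$. If measurable maps are allowed, the least
$\epsilon$ for which $g$ is an $\epsilon$-deformation of $f$ is exactly
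$\W_\infty(f,g)$ \cite{champion}.

\subsection{Tests}

A test is a function $T$ of $(Y_f,Y_g)$ with values in $\{0,1\}$; it rejects when $T=1$. Define
\begin{align}
\err_p(\epsilon_0,\epsilon_1)=\inf_T\Big\{
\sup_{\W_p(f,g)\le\epsilon_0}\Prob(T=1)+\sup_{\W_p(f,g)\ge\epsilon_1}\Prob(T=0)\Big\},
\end{align}
where $f$ and $g$ range over $\F$ and an empty supremum is zero. If priors on
the two hypotheses produce laws for the data at total variation distance $\Delta$,
then $\err_p\ge1-\Delta$.

\subsection{Haar coefficients}

Let $P_j$ be the operator that averages over the squares of $\Q_j$, and write
$\theta^{(j)}=P_{j+1}\theta-P_j\theta$. For $Q\in\Q_j$, let $\theta_Q\in\R^3$ be the
coefficients of $\theta$ on the three $L^2$-normalized Haar functions of $Q$.
On $Q$, the function $\theta^{(j)}$ has mean zero, $L^1$ norm at most
$2^{-j}|\theta_Q|$, and $L^\infty$ norm at most $2^{j+1}|\theta_Q|$.

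\section{Volterra distances in the plane}
\label{sec:volterra}

\subsection{Definition and comparison with Wasserstein distances}

The variational formula for the Volterra norm in \cite{leeb} makes sense in
two variables. For bounded $\theta$ with mean zero, and $1/p+1/q=1$, set
\begin{align}
\|\theta\|_{V^p}=\sup\Big\{\int_\Omega\theta\phi\;:\;\phi\in C^\infty(\Omega),\
\|\nabla\phi\|_{L^q}\le1\Big\}.
\end{align}
This is a negative Sobolev norm. It increases to $\|\theta\|_{V^\infty}$ as
$p\to\infty$. The Poincar\'e inequality on each pixel gives
\begin{align}
\label{eq:pixel}
\|\theta-P_J\theta\|_{V^\infty}\le C\|\theta\|_{L^\infty}/n.
\end{align}
The next comparison is well known; see \cite{loeper,divol}.

\begin{lem}
\label{lem:compare}
For $f,g\in\F$ and $1\le p\le\infty$,
$\ \frac12\|f-g\|_{V^p}\le\W_p(f,g)\le2\|f-g\|_{V^p}$.
\end{lem}

\begin{proof}
Let $1<p<\infty$. By duality there is a vector field $v$ with
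$\|v\|_{L^p}=\|f-g\|_{V^p}$ and $\int(g-f)\phi=\int v\cdot\nabla\phi$ for all $\phi$.
The densities $f_t=(1-t)f+tg\ge1/2$ solve the continuity equation with velocity
$v/f_t$. The upper bound follows from \cite[Theorem 8.3.1]{ags}.
The densities on the $\W_p$ geodesic from $f$ to $g$ are at most $2$, since their
$L^r$ norms are at most $2$ for every $r$ \cite[Proposition 9.3.9]{ags}. Integrating
$\nabla\phi$ along the transport segments gives
$\int(g-f)\phi\le2\|\nabla\phi\|_{L^q}\W_p(f,g)$.
The case $p=1$ is Kantorovich--Rubinstein duality, and $p=\infty$ follows by taking limits.
\end{proof}

\subsection{Reduction to curves}

\begin{lem}
\label{lem:curves}
Let $\theta$ be bounded, have mean zero, and vanish outside a square $S$. Suppose that
$|\int_A\theta|\le B\,\len(\partial A)$ for every smooth Jordan domain $A\subset\R^2$.
Then $|\int\theta\phi|\le CB\int_S|\nabla\phi|$ for all smooth $\phi$.
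\end{lem}

\begin{proof}
Subtract from $\phi$ its mean on $S$, and extend it from $S$ to a compactly
supported function whose gradient has $L^1$ norm at most $C\int_S|\nabla\phi|$.
By approximation we may take the extension to be smooth. For almost every $t>0$,
the set $\{\phi=t\}$ is a finite disjoint union of smooth Jordan curves, and the indicator of
$\{\phi>t\}$ is a signed sum of the indicators of their interiors. The same holds for
$-\phi$. Now apply the coarea formula.
\end{proof}

\subsection{The norm of the noise}

We use the Gaussian form of the Leighton--Shor theorem
\cite[Proposition 2.2 and equation (11)]{ding}:
\begin{align}
\label{eq:LS}
\EE\max_{B}\frac{|\sum_{Q\in B}Z_Q|}{|\partial B|}\le C(\log n)^{3/4}.
\end{align}
Here $B$ ranges over non-empty sets of pixels, and $\partial B$ is the edge boundary in
$\mathbb Z^2$. (The bound is stated there for connected sets, and extends by summing over components.)

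\begin{lem}
\label{lem:denoise}
There is an estimator $\hat f\in\F$, computed from $Y_f$, with
$\EE\,\W_\infty(\hat f,f)\le C\delta(\log n)^{3/4}$ for all $f\in\F$.
\end{lem}

\begin{proof}
Add a constant to $Y_f$ so that it has integral one, and write the result as
$P_Jf+\xi$. If $\phi$ has mean zero, its array of pixel averages, extended by zero,
has discrete total variation at most $Cn\|\nabla\phi\|_{L^1}$, by the Poincar\'e and trace
inequalities. The discrete coarea formula and \eqref{eq:LS} then give
$\EE\|\xi\|_{V^\infty}\le C\delta(\log n)^{3/4}$. Let $\hat f$ be a nearest point
to $P_Jf+\xi$, in the $V^\infty$ norm, among the members of $\F$ that are constant on pixels.
Then $\|\hat f-P_Jf\|_{V^\infty}\le2\|\xi\|_{V^\infty}$. We conclude by
\eqref{eq:pixel} and Lemma \ref{lem:compare}, since $1/n\le\delta$.
\end{proof}

\section{Measuring a deformation}
\label{sec:measure}

Our main result identifies the scale below which the size of a deformation
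cannot be determined to within any given factor.

\begin{thm}
\label{thm:tolerant}
In the model of Section \ref{sec:model}, let $\kappa>1$. There are $c>0$ and $n_0$, depending
only on $\kappa$, such that for $n\ge n_0$,
\begin{align}
\err_\infty(\epsilon,\kappa\epsilon)\ge1-\frac1n
\qquad\text{whenever}\quad 0<\epsilon\le c\,\delta(\log n)^{3/4}.
\end{align}
This remains true if $f\equiv1$ is known and $g$ is smooth with $|g-1|\le\sqrt\delta$.
Conversely, for each $\eta>0$ there is $C=C(\kappa,\eta)$ such that
$\err_\infty(\epsilon,\kappa\epsilon)\le\eta$ whenever $\epsilon\ge C\delta(\log n)^{3/4}$.
\end{thm}

\subsection{Distances equivalent to the deformation size}

Since $\kappa$ is arbitrary, the obstruction is not special to $\W_\infty$.

\begin{thm}
\label{thm:estimate}
In the model of Section \ref{sec:model}, let $\kappa\ge1$, and let $\dist$ be any function on
$\F\times\F$ with $\W_\infty/\kappa\le\dist\le\W_\infty$. Then for $n\ge n_0(\kappa)$, every
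estimator $\hat\dist$ satisfies
\begin{align}
\sup_{f,g\in\F}\EE\,|\hat\dist-\dist(f,g)|\ge c(\kappa)\,\delta(\log n)^{3/4}.
\end{align}
For $\dist=\W_\infty$, some estimator has worst-case expected error at most $C\delta(\log n)^{3/4}$.
\end{thm}

\begin{rmk}
The inequality $\dist\le\W_\infty$ expresses robustness to deformations, and
$\dist\ge\W_\infty/\kappa$ says that $\dist$ does not overlook large ones.
We do not assume that $\dist$ is a norm, or even a metric. Lemma \ref{lem:compare}
also holds on an interval, so half the Volterra $\infty$-distance satisfies both
inequalities there. Theorem \ref{thm:estimate} shows that its parametric
robustness to noise has no planar counterpart.
\end{rmk}

\subsection{Independent samples}

\begin{thm}
\label{thm:samples}
Suppose that we observe $N$ independent points from $f$ and $N$ from $g$. For all sufficiently large $N$,
\begin{align}
c\,\frac{(\log N)^{3/4}}{\sqrt N}\le
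\inf_{\hat\W}\sup_{f,g\in\F}\EE\,|\hat\W-\W_\infty(f,g)|
\le C\,\frac{(\log N)^{3/4}}{\sqrt N}.
\end{align}
The lower bound also holds for every $\dist$ as in Theorem \ref{thm:estimate}, with $c$ and the
threshold for $N$ depending on $\kappa$.
\end{thm}

The upper bound is attained by the distance between the empirical measures,
which is therefore minimax optimal up to a constant.

\section{Detecting a deformation}
\label{sec:detect}

The next result concerns tests that are not required to tolerate any deformation.

\begin{thm}
\label{thm:detect}
In the model of Section \ref{sec:model}, let $0<\eta<1$ and $n\ge16$, and write
$r_p=\delta\sqrt{\min\{p,\log n\}}$. There are $c,C>0$, depending only on $\eta$, such that
for all $1\le p\le\infty$,
\begin{align}
\err_p(0,Cr_p)\le\eta\qquad\text{and}\qquad\err_p(0,cr_p)\ge1-\eta.
\end{align}
A single test attains the first bound for every $p$.
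\end{thm}

\begin{rmk}
The order in \eqref{eq:LS} is sharp \cite[Theorem 1.6]{ding}. For $p=\infty$, the test
therefore detects all differences above a threshold that is a vanishing fraction of the
$V^\infty$ norm of the noise. It uses only Haar coefficients, local sums, squaring and
thresholding, with $O(\log\log\log n)$ successive squarings.
\end{rmk}

\section{Proofs from Section \ref{sec:measure}}
\label{sec:proofs1}

All the lower bounds come from one construction.

\begin{thm}
\label{thm:general}
For each $\kappa>1$ there are $c,\delta_0>0$ with the following property. If
$\delta\le\delta_0$ and $0<\epsilon\le c\,\delta(\log(1/\delta))^{3/4}$, there are random
smooth densities $g^0,g^1$ on $\Omega$ that always satisfy
\begin{align}
|g^b-1|\le\sqrt\delta,\qquad \W_\infty(1,g^0)\le\epsilon,\qquad\W_\infty(1,g^1)\ge\kappa\epsilon,
\end{align}
and such that the laws of $g^0+\delta\dot W$ and $g^1+\delta\dot W$ are within $\delta^2$
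in total variation.
\end{thm}

We take $g^b-1$ to be the vertical derivative of a sum of non-negative bumps.
For $b=1$, bumps of many sizes lie along a common curve. For $b=0$ there are only
decoys, and no curve collects many of them. Sections \ref{sec:fans}--\ref{sec:decoys}
prove the theorem, and Section \ref{sec:deduce} derives its consequences.

\subsection{Cells, fans and networks}
\label{sec:fans}

Let $\lambda(t)=\min\{t,1-t\}$, and let
$\Diamond=\{(t,u):0<t<1,\ |u|<\lambda(t)\}$. A \emph{cell} of length $\ell$ and slope
$\varsigma$ is the image $D$ of $\Diamond$ under a map
\begin{align}
T_D(t,u)=\big(t_0+\ell t,\ u_0+\ell(\varsigma t+u)\big).
\end{align}
Its \emph{axis} is the image of $\{u=0\}$. The \emph{copy} in $D$ of a function $h$
supported in $\Diamond$ is $h\circ T_D^{-1}$. Since $T_D$ has Jacobian $\ell^2$,
copying preserves the $L^2$ inner products of the derivatives $\partial_uh$.

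For an integer $R\ge8$ we define the \emph{fan} $\mathcal N_R$. Divide each interval
$[2^{-k-1},2^{-k}]$, $k\ge1$, and its reflection about $1/2$, into $R^4$ equal parts.
Number all these parts from left to right by the integers. On a part of length $\ell$,
\begin{align}
\label{eq:whitney}
R^4\ell\le\lambda\le2R^4\ell.
\end{align}
For $1\le r\le R$, the $r$th \emph{row} consists of the cells whose axes are the
pieces of the graph of $r\lambda/(2R)$ above these parts. By \eqref{eq:whitney}, the
cells of all rows are disjoint and lie in $\{|u|\le3\lambda/4\}$. A \emph{column}
consists of the cells above the parts whose numbers lie in a given residue class modulo $R$.
There are $R$ rows and $R$ columns, and each cell belongs to one of each.

A \emph{network} is a finite product of fans. The product $\A\A'$ is formed by
replacing each cell $D$ of $\A$ by the images under $T_D$ of the cells of $\A'$.
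A \emph{path} in a fan is a row. A path in $\A\A'$ is formed from a path in $\A$
by choosing a path of $\A'$ inside each of its cells. The lengths of the cells of a path
sum to one. Their axes make up, apart from countably many points, the graph of a Lipschitz function
that vanishes at $0$ and $1$.

For a path $\pi$ in $\mathcal N_{R^{(1)}}\cdots\mathcal N_{R^{(m)}}$,
\begin{align}
\label{eq:path}
\sum_{D\in\pi}\ell(D)\varsigma(D)^2\le\frac m4,\qquad
\sum_{D\in\pi}\ell(D)\log\frac1{\ell(D)}\le5\sum_{j=1}^m\log R^{(j)}.
\end{align}
Indeed, in one fan the slopes are at most $1/2$ in absolute value and the second sum equals
$4\log R+3\log2$. In a product, lengths multiply and slopes add, and
$\sum\ell\varsigma=0$ on each inner path. We call the second sum the
\emph{entropy} of the path. If the entropy is at most $e$, the cells of the path
shorter than $\ell$ have total length at most $e/\log(1/\ell)$. By comparing areas, a
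network has at most $\ell^{-2}$ cells of length at least $\ell$.

\subsection{Hiding a path}
\label{sec:hide}

Fix $\psi\in C_c^\infty(\Diamond)$ with $0\le\psi\le1$ and $\psi=1$ on
$\{1/4\le t\le3/4,\ |u|\le3\lambda/4\}$. A \emph{bump} is a copy of $\psi$.
Let $R_0$ be an integer exceeding a sufficiently large universal constant, and set
\begin{align}
R_i=2^iR_0,\qquad\ell_i=\exp(-R_i^2),\qquad
\tau_0=\exp(-R_0^5)/\|\partial_u\psi\|_{L^2}.
\end{align}
Fix $0<\tau\le\tau_0$.

A \emph{design} is a network $\A$ together with two random non-negative functions
$h^0,h^1$ on $\Diamond$. Its \emph{visibility} is the total variation distance between the laws of
$\tau\partial_uh^0+\dot W$ and $\tau\partial_uh^1+\dot W$. This is unchanged by
copying into a cell. The design has \emph{value} at least $a$ if, for every realization of $h^1$,
some path $\pi$ in $\A$ satisfies
\begin{align}
\sum_{D\in\pi}\ell(D)\inf_Dh^1\ge a.
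\end{align}

Design $0$ has $\A_0=\mathcal N_{R_0}$, $h_0^0=0$ and $h_0^1=\psi$. Design $i+1$ is
obtained from design $i$ by one doubling step followed by six sharing steps.
Each step acts on the current design $(\A,h^0,h^1)$ as follows, and all copies are independent.

\begin{itemize}
\item \emph{Doubling.} The new network is $\A\A$. The new $h^b$ is the old $h^b$
plus a copy of the old $h^b$ in each cell of $\A$ of length at least $\ell_i$.

\item \emph{Sharing.} The new network is $\mathcal N_{R_i}\A$. To form the new $h^1$,
select a uniformly random row of the fan. To form the new $h^0$, select a uniformly
random column. In either case, each cell of the fan of length at least $\ell_i$
receives a copy of the old $h^1$ if it is selected, and a copy of the old $h^0$ if it is not.
Shorter cells receive nothing.
\end{itemize}

\begin{lem}
\label{lem:design}
Design $i$, written $(\A_i,h_i^0,h_i^1)$, has the following properties.
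\begin{enumerate}
\item[(a)] $\A_i$ is a product of at most $7\cdot2^i$ fans, and its paths have entropy at most $R_i$.
\item[(b)] Each $h_i^b$ is a finite sum of bumps in distinct cells of length at least
$\exp(-3R_i^2)$. At most $2^i$ of these cells contain any given point.
\item[(c)] The value is at least $2^{i-2}$.
\item[(d)] The visibility is at most $\exp(-R_i^5)$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\A_{i+1}=\mathcal N_{R_i}^6\A_i\A_i$, the number of fans in $\A_i$ is $7\cdot2^i-6$.
The entropy bounds \eqref{eq:path} obey $e_{i+1}=2e_i+30\log R_i$, so
$e_i\le50\cdot2^i\log R_0\le R_i$. This proves (a). Part (b) follows by
induction, using $7\sum_{j<i}R_j^2\le3R_i^2$.

Design $0$ has value at least $1/2$. In each of the seven steps that start from design $i$, the
cells omitted for being shorter than $\ell_i$ make up at most $1/R_i$ of any path.
Doubling therefore multiplies the value by at least $2(1-1/R_i)$. Sharing multiplies it by at least
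$1-1/R_i$, as one sees by following the selected row. The value of design $i$ is thus at least
$2^{i-1}(1-14/R_0)$, which gives (c).

For (d), the case $i=0$ follows from the choice of $\tau_0$. Let $M=\ell_i^{-2}$, which bounds
the number of cells used in a step, and let $\Delta$ be the visibility before that step.
After doubling, the visibility is at most $(1+M)\Delta\le 2M\Delta$, since we may replace the
independent summands one at a time.

Consider a sharing step. Given the selection, the observations in different cells are
independent. The two possible laws in a cell can be written as
$(1-\Delta)\mu+\Delta\mu^0$ and $(1-\Delta)\mu+\Delta\mu^1$, for probability measures
$\mu,\mu^0,\mu^1$. To sample from them, mark the cells independently with probability $\Delta$,
and use $\mu$ in the unmarked cells. A given cell is selected with probability $1/R_i$,
whether a row or a column is drawn. Hence, conditionally on any set of marks with at most one element,
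the observations have the same law for the new $h^0$ and the new $h^1$.
The new visibility is at most the probability of two or more marks, which is at most $M^2\Delta^2$.

Each sharing step thus replaces $M^2\Delta$ by at most its square. The visibility of design $i+1$ is at most
\begin{align}
\big(2M^3\exp(-R_i^5)\big)^{64}\le\exp(-32R_i^5)=\exp(-R_{i+1}^5),
\end{align}
which completes the induction.
\end{proof}

\subsection{Assembling the images}
\label{sec:assemble}

From now on $\delta$ is sufficiently small in terms of $R_0$. Let $\Lambda=\log(1/\delta)$,
let $I$ be the least index with $R_I^5\ge3\Lambda$, and put
\begin{align}
k=\Big\lfloor\frac{\Lambda}{16R_I}\Big\rfloor,\qquad H=k2^I,\qquad\alpha=(28H)^{-1/2}.
\end{align}
Then $R_I\le C\Lambda^{1/5}$ and $\Lambda/(32R_0)\le H\le\Lambda/(16R_0)$. Consequently
\begin{align}
\label{eq:small}
\alpha R_I^2\le1,\qquad 2^I+\log(1/\alpha)\le H/R_0.
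\end{align}

A \emph{site} is a cell of one of the networks $\A_I^m$, $0\le m<k$, with length at least
$\delta^{1/4}$ and slope at most $1/(2\alpha)$ in absolute value. Here $\A_I^0=\{\Diamond\}$.
Let $h^b$ be the sum of independent copies of $h_I^b$, one in each site.
There are at most $k\delta^{-1/2}$ sites. By Lemma \ref{lem:design}(d), the design
$(\A_I^k,h^0,h^1)$ has visibility at most $k\delta^{-1/2}\delta^3\le\delta^2$.

A path in $\A_I^m$ has entropy at most $\Lambda/16$ and satisfies
$\sum\ell\varsigma^2\le7H/4$. By Markov's inequality, each of the two conditions defining a site
fails on at most a quarter of its length. Choose a path in $\A_I^k$ one factor at a time,
using Lemma \ref{lem:design}(c) inside each site. Every factor contributes at least $2^{I-3}$,
so the value is at least $H/8$.

Now map $\Diamond$ into $\Omega$ by $(t,u)\mapsto(x,y)=(t,\frac12+\alpha u)$.
We keep the same names for the transported cells and functions. The length of a cell is still
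its horizontal extent, while slopes and vertical distances are multiplied by $\alpha$. Define
\begin{align}
\label{eq:gb}
g^b=1+\tau\delta\sqrt\alpha\,\partial_yh^b.
\end{align}
This has integral one. The passage from $\partial_uh$ to $\sqrt\alpha\,\partial_yh$ is an
$L^2$ isometry, so the laws of $g^b+\delta\dot W$ are within $\delta^2$ of each other.

A bump in a cell of length $\ell$ has vertical derivative at most $C/(\alpha\ell)$.
The cells containing a given point are nested, and their lengths decrease by a factor of at least four
from one to the next. Every bump has $\ell\ge\delta^{1/4}\exp(-3R_I^2)$, where $R_I^2\le C\Lambda^{2/5}$.
It follows that $|g^b-1|\le\sqrt\delta$.

The path chosen above gives a Lipschitz graph $y=\gamma(x)$ of length at most
$(1+7\alpha^2H/4)^{1/2}\le2$. The integral of $\partial_yh^1$ below it is
$\int_0^1h^1(x,\gamma(x))\,dx\ge H/8$. Testing against smooth approximations to the
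indicator of this region, we get
\begin{align}
\label{eq:large}
\|\partial_yh^1\|_{V^\infty}\ge H/16.
\end{align}
The next subsection proves the complementary bound.

\begin{prop}
\label{prop:decoy}
Every realization of $h^0$ satisfies $\|\partial_yh^0\|_{V^\infty}\le C_*H/R_0$,
where $C_*$ is universal.
\end{prop}

Given this, choose $R_0\ge64C_*\kappa$ and put $\epsilon=\tau\delta\sqrt\alpha H/(32\kappa)$.
Lemma \ref{lem:compare} and \eqref{eq:large} give $\W_\infty(1,g^0)\le\epsilon$ and
$\W_\infty(1,g^1)\ge\kappa\epsilon$. We have $\sqrt\alpha H\ge c(\kappa)\Lambda^{3/4}$, and
$\tau\in(0,\tau_0]$ is arbitrary. This proves Theorem \ref{thm:general}.

\subsection{Proof of Proposition \ref{prop:decoy}}
\label{sec:decoys}

By Lemma \ref{lem:curves} and Green's theorem, it is enough to bound
$|\oint h^0\,dx|$ by $CH/R_0$ times the length, for every closed rectifiable curve.

\medskip\noindent\emph{Step 1: cutting the curve.}
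Fix $\rho>0$ smaller than the length of every cell that receives a copy in the construction.
Call an arc $\Gamma$, parametrized by arclength, \emph{regular} if
$|\Gamma(s)-\Gamma(s')|\ge|s-s'|/2$ whenever $|s-s'|>\rho$.

Take a closed curve longer than $\rho$. Consider its subarcs of length at least $\rho$ whose
chord is at most half their length; the whole curve is one of them. By compactness there is a
shortest such subarc, of length $L$ say. It is regular, by minimality and continuity.
Close it with its chord to form a loop, and replace it in the original curve by that chord.
The line integrals add, and the remaining curve is shorter by at least $L/2\ge\rho/2$.
After finitely many steps the remainder has length at most $\rho$, and so is itself regular.
The lengths of the regular arcs obtained add up to at most twice the original length.

It therefore suffices to prove
\begin{align}
\label{eq:loop}
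\Big|\oint h^0\,dx\Big|\le CHL/R_0
\end{align}
for a loop made of a regular arc of length $L$ and its chord.

\medskip\noindent\emph{Step 2: the large bumps.}
Split the bumps of $h^0$ into three groups. The first consists of those in cells longer than
$L/\alpha$. Their sum has vertical derivative at most $C/L$. On the loop it is thus within
$C$ of a function of $x$ alone, so it contributes at most $CL$ to \eqref{eq:loop}.

The second group consists of the other bumps that belong to sites longer than $L$. Fix a point.
At most $1+\log(1/\alpha)$ cells containing it have length in $(L,L/\alpha]$.
Suppose it lies in the cell of a bump of length at most $L$ that belongs to a certain site.
Every smaller site containing the point lies inside that cell, and so has length at most $L$.
Hence only one site longer than $L$ can supply such bumps, and it supplies at most $2^I$.
By \eqref{eq:small}, the second group contributes at most $CHL/R_0$.

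The third group consists of the bumps belonging to sites of length at most $L$. Call its sum $h$.
We will show that
\begin{align}
\label{eq:arc}
\int_0^Lh(\Gamma(s))\,ds\le CHL/R_0
\end{align}
for every regular arc $\Gamma$ of length $L$. This covers the chord too, since $h\ge0$ and the chord
lies in a segment of length $L$.

\medskip\noindent\emph{Step 3: locating the decoys.}
The cells of \emph{generation} $q$ are those of the product of the first $q$ fans of $\A_I^k$.
Say that $q$ has \emph{order} $i$ if the $q$th fan comes from a sharing step between designs $i$
and $i+1$. For $0\le i<I$ there are $6k2^{I-i-1}=3H2^{-i}$ generations of order $i$.

For such a $q$, let $U_q$ be the union of the cells of generation $q$ that, in the construction of $h$,
received a copy as members of a selected \emph{column}. At most one column is selected in each
parent cell. We have
\begin{align}
\label{eq:dominate}
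h\le\sum_{i<I}2^{i+1}\sum_{q\text{ of order }i}\mathbf 1_{U_q}.
\end{align}
This follows by induction on the steps. Initially $h_0^0=0$, and doubling adds copies of $h^0$.
In a sharing step, the copies in selected cells are at most $2^{i+1}$, and the remaining ones are copies of $h^0$.

A cell in $U_q$ has length at most $L/R_i^4$. Its slope is at most
$1/2+7\cdot2^{I-1}\alpha\le1$ in absolute value.

\medskip\noindent\emph{Step 4: flatness.}
For a dyadic subinterval $E$ of $[0,L]$, let $a_E$ be the affine map that agrees with $\Gamma$ at
the endpoints of $E$, and let $\beta(E)=\sup_E|\Gamma-a_E|/|E|$. Then
\begin{align}
\label{eq:beta}
\sum_E\beta(E)^2|E|\le CL.
\end{align}
To see this, let $d_E$ be the magnitude on $E$ of the corresponding term in the Haar expansion of $\Gamma'$.
Thus $\sum d_E^2|E|\le L$. Integrating the expansion gives
$\beta(E)\le\sum_{j\ge0}2^{-j}\max d_{E'}$, where the maximum is over dyadic $E'\subset E$ with
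$|E'|=2^{-j}|E|$. By Cauchy--Schwarz,
$\beta(E)^2|E|\le C\sum_j2^{-j/2}\sum_{E'}d_{E'}^2|E'|$. Summing over $E$ proves \eqref{eq:beta}.

Fix $q$ of order $i$, and write $R=R_i$. If $\Gamma(s)$ lies in a cell of $U_q$ of length $\ell$,
let $E_q(s)$ be a dyadic interval containing $s$ with $R\ell\le|E_q(s)|<2R\ell$.
Call $s$ \emph{flat} for $q$ if $\beta(E_q(s))\le\alpha R$, and \emph{bent} for $q$ otherwise.

\begin{lem}
\label{lem:flat}
The set of times that are flat for $q$ has measure at most $400L/R$.
\end{lem}

\begin{proof}
We show that each flat $s$ lies in a dyadic interval in which $\{s':\Gamma(s')\in U_q\}$ has
density at most $400/R$. The lemma follows by summing over the maximal such intervals.

Let $D$ be the cell of $U_q$ containing $\Gamma(s)=(x_0,y_0)$, and let $\ell$ be its length.
Let $\nu$ be the signed vertical distance from the line through the axis of $D$, so that
$|\nabla\nu|\le\sqrt2$. Consider the box
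\begin{align}
B=\{|x-x_0|\le2R\ell,\ |\nu|\le\alpha R^3\ell/8\}.
\end{align}
By \eqref{eq:whitney}, its horizontal range stays at least $R^4\ell/2$ from the ends of the
parent of $D$. The cells of that fan meeting this range have lengths between $\ell/2$ and $2\ell$.
The graph defining the row of $D$ has one corner, where its slope changes by at most $\alpha$.
Within the range, the cells of this row therefore lie in $\{|\nu|\le3\alpha R\ell\}$.
The other row graphs, and the boundary of the parent, are at vertical distance at least
$\alpha R^3\ell/4$ from this graph. Thus $B$ lies in the parent and meets no other row.
It follows that
\begin{enumerate}
\item[(i)] $|\nu|\le3\alpha R\ell$ on $U_q\cap B$;
\item[(ii)] the horizontal projection of $U_q\cap B$ is covered by ten intervals of length $2\ell$.
\end{enumerate}

Write $E=E_q(s)$, $a=a_E$ and $w=\alpha R^3\ell/16$. On $E$ we have
$|\Gamma-a|\le2\alpha R^2\ell$, and hence $|\nu\circ\Gamma-\nu\circ a|\le3\alpha R^2\ell$.
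Since $R$ is large, $\Gamma$ stays in $B$ on any subinterval of $E$ that contains $s$ and on which
the affine function $\nu\circ a$ varies by at most $w$.

Suppose first that $\nu\circ a$ varies by more than $w$ on $E$. Choose a dyadic subinterval containing
$s$ on which the variation lies in $(w/2,w]$. By (i), at times in this subinterval when $\Gamma$ is in $U_q$ we have
$|\nu\circ a|\le6\alpha R^2\ell$. These times have density at most $24\alpha R^2\ell/w=384/R$.

Suppose next that the variation on $E$ is at most $w$. By \eqref{eq:small}, $w\le|E|/16$.
By regularity, the chord of $\Gamma$ over $E$ has length at least $|E|/2$. The horizontal speed of
$a$ is therefore at least $1/4$. By (ii) and \eqref{eq:small}, whenever $\Gamma$ is in $U_q$
the first coordinate of $a$ lies in one of ten intervals of length $6\ell$.
These times have measure at most $240\ell\le240|E|/R$.
\end{proof}

For fixed $s$ and $i$, different generations $q$ of order $i$ give different intervals $E_q(s)$,
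because the lengths of their cells differ by a factor of at least four. By \eqref{eq:beta},
\begin{align}
\sum_{q\text{ of order }i}|\{s\text{ bent for }q\}|
\le\sum_{\beta(E)>\alpha R_i}|E|\le\frac{CL}{\alpha^2R_i^2}\le\frac{CHL}{R_i^2}.
\end{align}
Together with \eqref{eq:dominate} and Lemma \ref{lem:flat}, this gives
\begin{align}
\int_0^Lh(\Gamma(s))\,ds\le\sum_{i<I}2^{i+1}
\Big(3H2^{-i}\cdot\frac{400L}{R_i}+\frac{CHL}{R_i^2}\Big)\le\frac{CHL}{R_0}.
\end{align}
This is \eqref{eq:arc}, and the proposition is proved.

\subsection{Proofs of Theorems \ref{thm:tolerant}, \ref{thm:estimate} and \ref{thm:samples}}
\label{sec:deduce}

For the lower bound in Theorem \ref{thm:tolerant}, take $f=1$ and $g=g^b$ from Theorem
\ref{thm:general}. Averaging over pixels cannot increase total variation, and $\delta^2\le1/n$.

For the upper bounds in Theorems \ref{thm:tolerant} and \ref{thm:estimate}, use
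$\W_\infty(\hat f,\hat g)$ from Lemma \ref{lem:denoise}. By the triangle inequality its expected error is at most
$C\delta(\log n)^{3/4}$. For the test, compare it with $(1+\kappa)\epsilon/2$ and apply Markov's inequality.

For the lower bound in Theorem \ref{thm:estimate}, apply Theorem \ref{thm:tolerant} with
$3\kappa$ in place of $\kappa$ and with the largest permitted $\epsilon$. Under the two hypotheses,
$\dist\le\epsilon$ and $\dist\ge3\epsilon$ respectively. For some $f$ and $g$, the test that rejects when
$\hat\dist>2\epsilon$ errs with probability at least $1/4$. For that pair,
$\EE|\hat\dist-\dist|\ge\epsilon/4$.

We turn to Theorem \ref{thm:samples}. By \cite[Theorem 1.1]{garcia}, the empirical measure
of $N$ points from $f\in\F$ is within $CN^{-1/2}(\log N)^{3/4}$ of $f$ in $\W_\infty$,
except with probability $O(N^{-2})$, uniformly in $f$. This gives the upper bound.

For the lower bound, use the densities \eqref{eq:gb} with $\delta=(2N)^{-1/2}$, and first observe a Poisson
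process of intensity $2Ng^b$. Redefine the visibility of a copy occurring in the construction as follows.
It is the largest total variation distance between the laws of this process when that copy is drawn
from $h^0$ and from $h^1$, over all fixed choices of which other available bumps are present.
The bound $|g-1|\le\sqrt\delta$ holds for every such choice, so all intensities are at least $N$.

Poisson processes of intensities $\mu$ and $\mu'$ are within $\|\sqrt\mu-\sqrt{\mu'}\|_{L^2}$
in total variation. A single bump therefore still has visibility at most $\tau\|\partial_u\psi\|_{L^2}$.
Independent summands can still be replaced one at a time, by conditioning on the others.
The sharing argument used only independence on disjoint cells, which holds for Poisson processes.
So Lemma \ref{lem:design}(d) and the final bound $\delta^2$ remain valid.
The total number of points is Poisson with mean $2N$ whatever $g$ is. When it is at least $N$, a random
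choice of $N$ of the points is an independent sample from $g$. The two laws of the sample are thus within
$\delta^2+2e^{-cN}$ of each other, and we finish as for Theorem \ref{thm:estimate}.

\section{Proofs from Section \ref{sec:detect}}
\label{sec:proofs2}

In this section constants may depend on $\eta$. Put $\theta=(f-g)/(\sqrt2\,\delta)$.
At levels below $J$, the Haar coefficients of $(Y_f-Y_g)/(\sqrt2\,\delta)$ are
$y_Q=\theta_Q+z_Q$, where the $z_Q$ are independent standard Gaussian vectors in $\R^3$.
The upper bound rests on the following statement.

\begin{prop}
\label{prop:test}
For each $1\le K\le J$ there is a test $T_K$ that rejects with probability at most $\eta2^{-K-1}$
when $\theta=0$, and has the following property. If $\Prob(T_K=0)>\eta/2$, then
\begin{align}
\label{eq:energy}
\sum_{Q\in\Q_j,\,Q\subset S}|\theta_Q|^2\le C\big(2^{j-l}\sqrt K+K\big)
\qquad\text{for all } l\le j<K,\ S\in\Q_l,
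\end{align}
and, for every smooth Jordan domain $A$,
\begin{align}
\label{eq:flux}
\sum_{j<K}\sum_{Q\in\Q_j}\Big|\int_{A\cap Q}\theta^{(j)}\Big|\le C\sqrt K\,\len(\partial A).
\end{align}
\end{prop}

\subsection{Construction of the test}

The test has two parts. The first rejects if, for some $l\le j<K$ and $S\in\Q_l$,
\begin{align}
\sum_{Q\in\Q_j,\,Q\subset S}(|y_Q|^2-3)>C_1\big(2^{j-l}\sqrt K+K\big).
\end{align}
There are at most $K4^K$ such sums. Since
$\Prob(\chi^2_d\ge d+2\sqrt{dx}+2x)\le e^{-x}$ \cite[Lemma 1]{laurent}, we can choose $C_1$ so that
this part rejects with probability at most $\eta2^{-K-2}$ when $\theta=0$.
In general, the mean $\mu$ of the sum is the left side of \eqref{eq:energy}, and its variance is
$6\cdot4^{j-l}+4\mu$. Chebyshev's inequality therefore gives \eqref{eq:energy} whenever $\Prob(T_K=0)>\eta/2$.

The second part is used only when $K$ exceeds a large constant $K_0$. Let $m$ be a power of two and
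$l$ an integer, with $K^{1/4}\le m\le l<K$. Set
\begin{align}
k_*=\lceil\log_2\log_2K\rceil,\qquad m_k=2^{-k-1}m,\qquad l_0=l,\qquad l_k=l_{k-1}-m_k.
\end{align}
For $1\le k\le k_*+1$, the number $m_k$ is an even integer at least $K^{1/4}/(8\log_2K)$,
and $l_k\ge l-m/2$. For $P\in\Q_l$ define
\begin{align}
X_P^0=\frac1{\sqrt{6m}}\sum_{l\le j<\min\{l+m,K\}}2^{l-j}
\sum_{Q\in\Q_j,\,Q\subset P}(|y_Q|^2-3).
\end{align}
For $1\le k\le k_*$ and $P\in\Q_{l_k}$ define
\begin{align}
\label{eq:cascade}
X_P^k=\frac{2^{-m_k}}{3\sqrt{m_k}}\sum_{m_k/2<i\le m_k}2^{-i}
\sum_{\substack{S\in\Q_{l_{k-1}-i}\\S\subset P}}\
\sum_{\substack{Q\ne Q'\in\Q_{l_{k-1}}\\Q,Q'\subset S}}X_Q^{k-1}X_{Q'}^{k-1}.
\end{align}
This is a dyadic version of the quadratic form in \cite{chatterjee}.
The second part rejects if, for some $m$ and $l$, some integer $0\le b\le l_{k_*}$, and some
$S\in\Q_{l_{k_*}-b}$, at least $C_2K$ of the squares $P\subset S$ satisfy $|X_P^{k_*}|\ge2^b$.

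For fixed $k$ the variables $X_P^k$ are independent. When $\theta=0$ they have mean zero and variance
at most one. This is immediate for $k=0$. For the inductive step, consider the ordered pairs $(Q,Q')$
in \eqref{eq:cascade} whose smallest common ancestor is $i$ levels above them. There are at most
$4^{m_k+i}$ of them, and each has total coefficient at most $2^{1-i-m_k}/(3\sqrt{m_k})$.
Summing over $1\le i\le m_k$ bounds the variance by $8/9$.

When $\theta=0$, each count is thus a sum of independent indicators with total mean at most one.
It reaches an integer $t$ with probability at most $1/t!$. There are at most $K^34^K$ counts,
so for a suitable $C_2$ this part too rejects with probability at most $\eta2^{-K-2}$.

\subsection{Bounds on the means}

Assume from now on that $\Prob(T_K=0)>\eta/2$. In this subsection $K>K_0$.
By independence, the means $\mu_P^k=\EE X_P^k$ satisfy the recursion \eqref{eq:cascade}.
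In particular they are non-negative.

Let $M_k$ be the maximum of $2^{j-l_k}\sum_{P\subset S}\mu_P^k$ over $j\le l_k$ and $S\in\Q_j$.
By \eqref{eq:energy}, $M_0\le CK^{3/2}\le K^2$. Bounding one of the two factors in
\eqref{eq:cascade} by $\sum_{Q'\subset S}\mu^{k-1}_{Q'}\le2^iM_{k-1}$ gives $M_k\le KM_{k-1}^2$. Hence
\begin{align}
\label{eq:crude}
\mu_P^k\le M_k\le K^{3\cdot2^k}\le M:=K^{6\log_2K}\qquad(k\le k_*).
\end{align}

The variable $X=X_P^{k_*}$ is a polynomial in Gaussians of degree at most
$d=2^{k_*+1}\le4\log_2K$. Hypercontractivity gives $\EE X^4\le9^d(\EE X^2)^2$
\cite[Theorem 5.10]{janson}. By the Paley--Zygmund inequality,
$\Prob(|X|\ge\EE X/2)\ge\frac9{16}9^{-d}\ge K^{-13}$.
Each $P$ with $\mu_P^{k_*}\ge2^{b+1}$ therefore contributes to the corresponding count with probability
at least $K^{-13}$, independently of the others. Chebyshev's inequality and our assumption now imply
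\begin{align}
\label{eq:count}
\#\{P\subset S:\mu_P^{k_*}\ge2^{b+1}\}\le CK^{14}
\qquad\text{for all }0\le b\le l_{k_*},\ S\in\Q_{l_{k_*}-b}.
\end{align}

\subsection{Proof of Proposition \ref{prop:test}}

It remains to prove \eqref{eq:flux}. Take an arc of length at most $2^{-j_0}$, where $0\le j_0<K$.
Let $\T_j$ be the set of squares in $\Q_j$ that meet it. The parent of a member of $\T_j$ belongs to $\T_{j-1}$,
and $\#\T_j\le9\cdot2^{j-j_0}$ for $j\ge j_0$. Put $F_j=2^{j_0-j}\sum_{Q\in\T_j}|\theta_Q|$.
We claim that
\begin{align}
\label{eq:claim}
\sum_{j_0\le j<K}F_j\le C\sqrt K.
\end{align}
By Cauchy--Schwarz and \eqref{eq:energy},
\begin{align}
\label{eq:CS}
F_j^2\le9\cdot2^{j_0-j}\sum_{Q\in\T_j}|\theta_Q|^2\le C\big(\sqrt K+2^{j_0-j}K\big).
\end{align}
This proves the claim when $K\le K_0$. For larger $K$ it handles the levels with $j-j_0\le2K^{1/4}$.
Let $m\ge K^{1/4}$ be a power of two with $l=j_0+m<K$, and let $F$ be the sum of the $F_j$ over
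$l\le j<\min\{l+m,K\}$. It suffices to show that $F\le C\sqrt m$, since we can then sum over $m$.

Use the variables \eqref{eq:cascade} for this $m$ and $l$, and set
$\Sigma_k=2^{j_0-l_k}\sum_{P\in\T_{l_k}}\mu_P^k$. The first inequality in \eqref{eq:CS} gives
$\Sigma_0\ge cm^{-3/2}F^2$. In the recursion for the means, keep only the squares that meet the arc.
Write the inner sum as $(\sum\mu_Q)^2-\sum\mu_Q^2$. Apply Cauchy--Schwarz over $S$ to the first term,
and \eqref{eq:crude} to the second. The result is
\begin{align}
\Sigma_k\ge\frac1{3\sqrt{m_k}}\Big(\frac{m_k}{18}\Sigma_{k-1}^2-2^{-m_k/2}M\,\Sigma_{k-1}\Big).
\end{align}
If $\Sigma_{k-1}\ge K^{-1/2}$, the subtracted term is at most half the first, because
$m_k\ge K^{1/4}/(8\log_2K)$ and $K>K_0$. In that case $\Sigma_k\ge\sqrt{m_k}\,\Sigma_{k-1}^2/108$.
Writing $\zeta_k=\sqrt{m_{k+1}}\,\Sigma_k/200$, we conclude that
$\zeta_k\ge\zeta_{k-1}^2$ whenever $\zeta_{k-1}\ge1$.

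If $F/\sqrt m$ exceeded a sufficiently large constant, we would have $\zeta_0\ge2^{15}$.
It would follow that $\zeta_{k_*}\ge K^{15}$, and so $\Sigma_{k_*}\ge K^{29/2}$.
On the other hand, sort the squares of $\T_{l_{k_*}}$ according to whether $\mu_P^{k_*}<2$ or
$2^{b+1}\le\mu_P^{k_*}<2^{b+2}$. Only values $b\le\log_2M\le m/2\le l_{k_*}-j_0$ occur.
Applying \eqref{eq:count} to each $S\in\T_{l_{k_*}-b}$ gives
\begin{align}
\Sigma_{k_*}\le18+\sum_{0\le b\le\log_2M}9\cdot2^{-b}\cdot CK^{14}\cdot2^{b+2}
\le CK^{14}(\log K)^2.
\end{align}
For $K_0$ large this is a contradiction, which proves \eqref{eq:claim}.

Finally, let $L=\len(\partial A)$, and let $j_0\ge0$ be least with $2^{-j_0}\le L$.
Cut $\partial A$ into at most $2^{j_0+1}L$ arcs of length at most $2^{-j_0}$.
A term of \eqref{eq:flux} vanishes unless $Q$ meets $\partial A$, and it is at most $2^{-j}|\theta_Q|$.
By \eqref{eq:claim}, the levels $j\ge j_0$ contribute at most $C\sqrt KL$.
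Since $|\theta_Q|\le C\sqrt K$ by \eqref{eq:energy}, and $A$ has area at most $L^2$, the remaining levels
contribute at most $\sum_{j<j_0}C\sqrt K\,2^jL^2\le C\sqrt KL$. This proves \eqref{eq:flux}.

\subsection{Proof of Theorem \ref{thm:detect}}

Let $T=\max_{K\le J}T_K$. When $f=g$ it rejects with probability at most $\eta/2$.
Suppose that $\Prob(T=0)>\eta/2$, so that \eqref{eq:energy} and \eqref{eq:flux} hold for every $K\le J$.
We must show that $\W_p(f,g)\le Cr_p$. By Lemma \ref{lem:compare} and \eqref{eq:pixel}, it is enough to prove
\begin{align}
\|P_J\theta\|_{V^p}\le C\sqrt{\min\{p,J\}}.
\end{align}
Lemma \ref{lem:curves} gives $\|P_K\theta\|_{V^\infty}\le C\sqrt K$ for each $K\le J$.
By monotonicity in $p$, only integers $p$ with $2\le p<J/4$ remain to be treated, and for these
$\|P_{4p}\theta\|_{V^p}\le C\sqrt p$.

For $k\ge4$ with $kp<J$, let $K=\min\{(k+1)p,J\}$ and $\vartheta_k=P_K\theta-P_{kp}\theta$.
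For $S\in\Q_{kp}$, let $x_S$ be the best constant in
$|\int_S\vartheta_k\phi|\le x_S\int_S|\nabla\phi|$. Lemma \ref{lem:curves} and \eqref{eq:flux} give
$x_S\le C\sqrt{kp}$. The Poincar\'e inequality on each dyadic square also gives
$x_S\le C\sum_{kp\le j<K}\max_{Q\in\Q_j,\,Q\subset S}|\theta_Q|$. By Cauchy--Schwarz and
\eqref{eq:energy} on the whole of $\Omega$,
\begin{align}
\sum_S|S|\,x_S^2\le Ckp^2\,4^{-kp}\,2^{(k+1)p}\le C2^{-kp/2}.
\end{align}
H\"older's inequality now yields
$\|\vartheta_k\|_{V^p}\le(\sum_S|S|x_S^p)^{1/p}\le C\sqrt{kp}\,2^{-k/2}$.
Summing over $k$ completes the upper bound.

For the lower bound, let $j=\lfloor\min\{p,J/4\}\rfloor\ge1$. Let $\chi_Q$ be the normalized Haar function
that is positive on the left half of $Q\in\Q_j$ and negative on the right half. Take $f=1$ and
$g=1+a\delta\sqrt j\,\chi_Q$, where $Q$ is uniformly random and $0<a\le1/2$.
Since $\delta\le2^{-J/2}$, we have $g\in\F$. Testing against a rescaling of a fixed smooth bump in the left half of $Q$
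gives $\|\chi_Q\|_{V^p}\ge c\,4^{-j/p}\ge c/4$. Hence $\W_p(f,g)\ge c\,a\,r_p$.
The $\chi^2$ divergence of the law of the data from its law when $g=1$ is
$4^{-j}(e^{a^2j}-1)$, which is at most a universal multiple of $a^2$.
For $a$ small in terms of $\eta$, the total variation distance is at most $\eta$. This completes the proof.

\section{Conclusion}
\label{sec:conclusion}

For planar densities with values in $[1/2,2]$, we have found the scale at which a deformation can be detected
in Gaussian noise, and the larger scale at which its size can be measured. The second is a limit on every
distance equivalent to $\W_\infty$. A distance between images that can be estimated at the parametric rate, as the
Volterra distances can in one variable, must therefore misjudge the size of some deformations by an unbounded factor.

Several questions remain. The constant $c(\kappa)$ that our proof produces decays very quickly, and
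we do not know how the threshold moves from \eqref{eq:first} to \eqref{eq:second} when $\kappa$ grows with $n$.
We have analyzed the detection test only for Gaussian noise of known variance, and not for independent samples or
unknown variances. Finally, images in cryo-electron microscopy take both signs and are tomographic projections
of a volume. It would be useful to know the corresponding thresholds for deformations of that volume.

\begin{thebibliography}{99}

\bibitem{akt} M. Ajtai, J. Koml\'os, and G. Tusn\'ady. On optimal matchings.
\emph{Combinatorica}, 4, 1984.

\bibitem{ags} L. Ambrosio, N. Gigli, and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in
the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{arias} E. Arias-Castro, E. Cand\`es, H. Helgason, and O. Zeitouni. Searching for a trail of
evidence in a maze. \emph{Ann. Statist.}, 36, 2008.

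\bibitem{bogdanov} A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability
and the complexity of recovering secrets. In \emph{CRYPTO}, 2016.

\bibitem{cai} T. T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal
estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.

\bibitem{champion} T. Champion, L. De Pascale, and P. Juutinen. The $\infty$-Wasserstein distance:
local solutions and existence of optimal transport maps. \emph{SIAM J. Math. Anal.}, 40, 2008.

\bibitem{chatterjee} S. Chatterjee and O. Zeitouni. Thresholds for detecting an anomalous path from
noisy environments. \emph{Ann. Appl. Probab.}, 28, 2018.

\bibitem{cheng} X. Cheng, F. Otto, M. Palmieri, and A. Wachtel. A geometrically linear approximation
of min-max optimal matching. arXiv:2609.08680, 2026.

\bibitem{deng} S. Deng, W. Li, and X. Wu. Wasserstein identity testing. arXiv:1710.10457, 2017.

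\bibitem{ding} J. Ding and M. Wirth. Correlation length of the two-dimensional random field Ising
model via greedy lattice animal. \emph{Duke Math. J.}, 172, 2023. Numbering as in arXiv:2011.08768.

\bibitem{divol} V. Divol. Measure estimation on manifolds: an optimal transport approach.
\emph{Probab. Theory Related Fields}, 183, 2022. Numbering as in arXiv:2102.07595.

\bibitem{garcia} N. Garc\'ia Trillos and D. Slep\v{c}ev. On the rate of convergence of empirical
measures in $\infty$-transportation distance. \emph{Canad. J. Math.}, 67, 2015.

\bibitem{hernandez} F. Hernandez and D. Spector. Fractional integration and optimal estimates for
elliptic systems. \emph{Calc. Var. Partial Differential Equations}, 63, 2024.

\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{jones} P. W. Jones. Rectifiable sets and the traveling salesman problem.
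\emph{Invent. Math.}, 102, 1990.

\bibitem{kato} K. Kato and B. Wang. Minimax rates for estimating optimal transport distances with
vanishing separation. arXiv:2611.37713, 2026.

\bibitem{lager} E. Lager, G. Mordant, and A. Moscovich. Quantifying the noise sensitivity of the
Wasserstein metric for images. In \emph{ICML}, 2026.

\bibitem{laurent} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model
selection. \emph{Ann. Statist.}, 28, 2000.

\bibitem{leeb} W. Leeb. On metrics robust to noise and deformations. arXiv:2101.10867, 2021.

\bibitem{leeb2} W. Leeb. On sliced Cram\'er metrics. arXiv:2508.02678, 2025.

\bibitem{leeb3} W. Leeb. On the stability of scale-space metrics. arXiv:2606.27605, 2026.

\bibitem{leighton} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications
to the average case analysis of algorithms. \emph{Combinatorica}, 9, 1989.

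\bibitem{lepski} O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a
regression function. \emph{Probab. Theory Related Fields}, 113, 1999.

\bibitem{loeper} G. Loeper. Uniqueness of the solution to the Vlasov--Poisson system with bounded
density. \emph{J. Math. Pures Appl.}, 86, 2006.

\bibitem{nilesweed} J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked
transport model. \emph{Bernoulli}, 28, 2022.

\bibitem{rao} R. Rao, A. Moscovich, and A. Singer. Wasserstein $K$-means for clustering tomographic
projections. In \emph{NeurIPS Workshop on Machine Learning for Structural Biology}, 2020.

\bibitem{shor} P. Shor. The average-case analysis of some on-line algorithms for bin packing.
\emph{Combinatorica}, 6, 1986.

\end{thebibliography}
\end{document}
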